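\documentclass[11pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Dissimilar Decomposition of Random Datasets with Anomalies:
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent theorem of Ganesan gives upper and lower bounds on the number of
strongly dissimilar batches needed to cover a random dataset with anomalies.
We obtain all of its upper bounds, in a stronger form, from one greedy pass
that places the anomalies first. Its lower bounds are false as stated: two
batches can suffice when polynomially many are claimed to be necessary. We give
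a short proof of the lower bounds divided by a parameter~\(D\) that measures
how far similarity is from being transitive. In the case implicitly assumed by
the original argument we have \(D=1\) and recover the original statement,
including its constant. The dependence on~\(D\) is optimal up to an absolute
constant.

\medskip\noindent\textbf{Key words:} Random Datasets; Anomalies; Strongly
Dissimilar Decompositions; Greedy Colouring.

\medskip\noindent\textbf{AMS Subject Classification:} 05C80, 05C15, 60C05.
\end{abstract}

\section{Introduction}\label{intro}
A learning algorithm that reads its data in batches gains little from seeing
nearly identical points in the same batch. This leads to the question of how
few batches are needed to keep such points apart. For random datasets, the
question was taken up by Ganesan in~\cite{g1}, with similarity measured by
Euclidean distance. Related decompositions were later considered for
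categorical data~\cite{g2} and for ensembles of deterministic
datasets~\cite{g4}.

In~\cite{g3}, Ganesan adds anomalies, which model machine generated data, and
random links, which model common sources. The main result there
(\cite[Theorem~1]{g3}) asserts that control of the minimum number of batches
passes from the main data points to the anomalies as the latter become more
numerous. The only proof we know of is the original one. Its upper bound takes
three lemmas, which repeatedly extract stable sets, estimate the degrees of the
two kinds of points, and optimize a bound on the maximum average degree.

In this paper we replace those lemmas with one observation. An anomaly may
conflict with very many main points, but if the anomalies are placed
\emph{first}, then none of these conflicts restricts its choice of batch. A
single exponential moment then gives a better upper bound than the original.

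We cannot prove the whole theorem as stated, because \emph{its three lower
bounds are false}. The argument in~\cite{g3} treats points similar to a common
element as similar to each other, and the model does not guarantee this. We
give counterexamples, and prove corrected lower bounds that include the
original ones whenever that step is valid. The separate undersampling theorem
of~\cite{g3} is not considered here.

Our tools are standard. Colouring greedily with the vertices of large degree
first goes back to Welsh and Powell~\cite{wp}, and the exponential moment
estimate is Chernoff's method~\cite{chernoff}. For the lower bound we keep the
plan of~\cite{g3}, which is to limit how many points similar to a fixed element
can share a batch. We repair it by combining Tur\'an's theorem with a union
bound, as in Shinkar~\cite[Theorem~1.6]{shinkar}, who notes a similar idea
in~\cite{brs}. The counterexamples rest on the familiar fact that a bipartite
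graph can have large degrees.

Section~\ref{sec_main} recalls the model and the claims of~\cite{g3}, and
states the corrected theorem (Theorem~\ref{thm_one}), an example
(Corollary~\ref{cor_one}) and the counterexamples (Theorem~\ref{thm_two}).
Section~\ref{sec_pf_one} proves the first two and Section~\ref{sec_pf_two}
proves the last. Table~\ref{tab} lists the recurring symbols.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab}
\begin{tabular}{l|l}
\textbf{Symbol} & \textbf{Meaning}\\ \hline
\(n,\ v_0\) & number of data points, number of anomalies\\
\(\zeta_{low},\zeta_{up};\ p_{low},p_{up}\) & similarity bounds for main points; for anomalies\\
\(q_{low},q_{up};\ s_{low},s_{up}\) & linkage bounds for main pairs; for all other pairs\\
\(\tau_{SD}\) & least number of strongly dissimilar batches\\
\(D\) & spread of the similarity relation
\end{tabular}
\end{table}

\section{Main Results}\label{sec_main}
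The dataset consists of independent random elements \(A_1,\ldots,A_n\) of a
countable set~\(\Omega\). The first \(n-v_0\) have a common distribution and
are called \emph{main} points. The last \(v_0\) have other distributions and
are called \emph{anomalies}. Fix a symmetric function
\(\rho:\Omega\times\Omega\to[0,1]\) that equals~\(1\) exactly on the diagonal,
and a threshold \(0<\lambda<1\). Elements \(x,y\) are \emph{similar} if
\(\rho(x,y)>\lambda\) and \emph{dissimilar} otherwise. (For \(\lambda\geq1\)
there are no similar pairs and nothing to prove.) Write \(\mathcal N(a)\) for
the set of elements similar to~\(a\), and put
\[
\zeta_{up}:=\sup_{a\in\Omega}\PP(A_1\in\mathcal N(a)),\qquad
p_{up}:=\sup_{v>n-v_0,\ a\in\Omega}\PP(A_v\in\mathcal N(a)).
\]
The corresponding infima are \(\zeta_{low}\) and \(p_{low}\).

Each pair of distinct indices \(u,v\) is \emph{linked} with probability
\(p(u,v)\in(0,1]\), independently of the other pairs and of the data. The
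largest and smallest values of \(p(u,v)\) are denoted by \(q_{up},q_{low}\)
over pairs of main indices, and by \(s_{up},s_{low}\) over pairs containing an
anomalous index. A parameter whose index set is empty is set to~\(1\).

\begin{definition}\label{def_sd}
Two indices \(u\neq v\) are \emph{strongly similar} if they are linked and
\(A_u,A_v\) are similar. A set of indices with no strongly similar pair is
\emph{strongly dissimilar} (SD). We let \(\tau_{SD}\) be the least number of SD
sets, called batches, that partition \(\{1,\ldots,n\}\).
\end{definition}

Every part of the model may depend on~\(n\). Logarithms are natural,
\(a_n\gg b_n\) means \(a_n/b_n\to\infty\), and \emph{whp} means with
probability \(1-o(1)\). For a constant \(M>0\) set
\begin{align*}
\Sigma_{up}&:=n\zeta_{up}q_{up}+v_0p_{up}s_{up}, &
\Sigma&:=\Sigma_{up}+M\log n,\\
\Sigma_{low}&:=n\zeta_{low}q_{low}+v_0p_{low}s_{low}, &
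\Lambda&:=(n\zeta_{up}+v_0p_{up})s_{up}+M\log n,\\
v_{low}&:=\min\Big(n\zeta_{up}q_{up}^2,\frac{n\zeta_{low}q_{low}}{p_{low}s_{low}}\Big), &
v_{up}&:=\max\Big(\frac{n\zeta_{up}}{p_{up}},\frac{n\zeta_{low}q_{low}}{p_{low}s_{low}}\Big).
\end{align*}
Assuming \(s_{up}\geq q_{up}\), Theorem~1 of~\cite{g3} makes the following
claims, in which \(\gamma_i,\theta_i\) are suitable positive constants.
\begin{itemize}
\item[(A)] For each \(\varepsilon>0\) there is an \(M\) such that whp
\(\tau_{SD}\leq(1+\varepsilon)\min\big(\Lambda,(\Sigma+\sqrt{v_0\Lambda})\log n\big)\).
\item[(B)] If \(v_0=o(n)\) and \(\Sigma_{low}\gg\log n\), then whp
\(\tau_{SD}\geq\Sigma_{low}/(8\log n)\).
\item[(C1)] If \(v_0=o(v_{low})\) and \(n\zeta_{low}q_{low}\gg\log n\), then whp
\[\gamma_1n\zeta_{low}q_{low}/\log n\leq\tau_{SD}\leq
\gamma_2n\zeta_{up}\min(s_{up},q_{up}\log n).\]
\item[(C2)] If \(n\gg v_0\gg v_{up}\) and \(v_0p_{low}s_{low}\gg\log n\), then whp
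\[\theta_1v_0p_{low}s_{low}/\log n\leq\tau_{SD}\leq\theta_2v_0p_{up}s_{up}.\]
\end{itemize}
The lower bounds need one more parameter.

\begin{definition}
The \emph{spread} \(D\) is the least positive integer such that, for
\emph{some} \(a\in\Omega\), the set \(\mathcal N(a)\) does not contain \(D+1\)
pairwise dissimilar elements. If there is no such integer, then \(D=\infty\)
and \(1/D=0\).
\end{definition}

Thus \(D=1\) exactly when the elements of some \(\mathcal N(a)\) are pairwise
similar, which is the property used without justification in~\cite{g3}. It
holds whenever similarity is transitive. We always have \(D\leq\#\Omega\). If
\(\Omega\subset\mathbb R^d\) and similarity means Euclidean distance below a
given radius, then comparing volumes gives \(D\leq3^d\).

\begin{theorem}\label{thm_one}
Let \(v_{crit}:=n\zeta_{up}q_{up}/(p_{up}s_{up})\).

\noindent\((a)\) For every \(\varepsilon>0\), taking \(M=2/\varepsilon\) gives
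\begin{equation}\label{up}
\PP\big(\tau_{SD}>(1+\varepsilon)\Sigma\big)\leq\frac{1+\varepsilon}{n}.
\end{equation}
\((b)\) If \(v_0=o(n)\) and \(\Sigma_{low}\to\infty\), then whp
\begin{equation}\label{low}
\tau_{SD}\geq\frac{\Sigma_{low}}{8D\log n}.
\end{equation}
\((c)\) Suppose \(v_0=o(n)\). If \(v_0=o(v_{crit})\) and
\(n\zeta_{low}q_{low}\gg\log n\), then whp
\begin{equation}\label{sub}
\frac{n\zeta_{low}q_{low}}{8D\log n}\leq\tau_{SD}\leq2n\zeta_{up}q_{up}.
\end{equation}
If \(v_0\gg v_{crit}\) and \(v_0p_{low}s_{low}\gg\log n\), then whp
\begin{equation}\label{sup}
\frac{v_0p_{low}s_{low}}{8D\log n}\leq\tau_{SD}\leq2v_0p_{up}s_{up}.
\end{equation}
\end{theorem}

To compare this with~\cite{g3}, note that for \(s_{up}\geq q_{up}\) and
\(n\geq3\),
\begin{gather*}
\Sigma\leq\min\big(\Lambda,(\Sigma+\sqrt{v_0\Lambda})\log n\big),\qquad
q_{up}\leq\min(s_{up},q_{up}\log n),\\
v_{low}\leq\min(n,v_{crit}),\qquad v_{crit}\leq v_{up}.
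\end{gather*}
Hence Theorem~\ref{thm_one} contains (A) and the upper bounds of (C1) and (C2)
with no additional hypothesis. It contains all of (C1) and (C2) when \(D\) is
bounded, and all four claims when \(D=1\).

\begin{remark}
Definition~\ref{def_sd} is the one used in the proof of~\cite[Theorem~1]{g3}.
The displayed definition of strong similarity in that paper has ``unlinked'' in
place of ``linked'', and its introduction asks for batches that are both
dissimilar and unlinked. Under either of these readings even (A) fails. If all
elements are similar and \(p(u,v)=n^{-3}\) for all pairs, then whp there are no
links and \(n\) batches are needed, whereas \(\Lambda=O(\log n)\).
\end{remark}

\begin{remark}
Suppose \(1-\rho\) is a metric, as it is when \(\rho\) is the fraction of
agreeing features. The elements of \(\{x:\rho(x,a)>(1+\lambda)/2\}\) are then
pairwise similar. Using this set in place of \(\mathcal N(a)\) in the proof
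gives part~\((b)\) without the factor~\(D\), provided \(\zeta_{low}\) and
\(p_{low}\) are computed at the threshold \((1+\lambda)/2\).
\end{remark}

As an illustration, take the example of~\cite{g3}. Here \(\Omega\) has \(L\)
elements, each similar to exactly \(r\) elements including itself. Main points
are uniform on~\(\Omega\). An anomaly is set to a fixed element \(a_{out}\)
with probability~\(b\) and is uniform otherwise. Main pairs are linked with
probability~\(q\) and all other pairs with probability~\(1\).

\begin{corollary}\label{cor_one}
Suppose \(v_0\geq1\) and \(b\gg\frac rL\gg\frac{\log n}{nq}\). If
\(v_0=o\big(\frac{nrq}{bL}\big)\), then whp
\[\frac{nrq}{8DL\log n}\leq\tau_{SD}\leq\frac{2nrq}{L}.\]
If \(v_0\gg\frac{nrq}{bL}\), then \(\tau_{SD}/(v_0b)\to1\) in probability.
\end{corollary}

The two regimes meet at a single threshold, while those of~\cite{g3} leave
open the range from \(nrq^2/L\) to \(nr/(bL)\).

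\subsection*{\em Necessity of the Correction}
Our second result shows that the factor \(D\) cannot be removed, and cannot be
replaced by a function of \(D\) of smaller order.

\begin{theorem}\label{thm_two}
\((a)\) For each of \textup{(B)}, \textup{(C1)} and \textup{(C2)} there is a
model with \(q_{up}\leq s_{up}<1\) that satisfies the hypotheses of the claim
and has \(\tau_{SD}\leq2\) whp. In particular, all three lower bounds are
false.

\noindent\((b)\) For each fixed integer \(m\geq1\) there is a model with
\(\#\Omega=2m\) and \(D=m\) that satisfies the hypotheses of \textup{(B)} and
in which whp
\[\tau_{SD}\leq\frac{2\Sigma_{low}}{D\log n}.\]
Its similarity function, distributions and linkage probabilities do not depend
on~\(n\).
\end{theorem}

Taking \(m=17\) shows that (B) fails even on a fixed space of \(34\) elements.

\section{Proof of Theorem~\ref{thm_one} and Corollary~\ref{cor_one}}\label{sec_pf_one}

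\begin{proof}[Proof of Theorem~\ref{thm_one}\((a)\)]
Go through the indices in the order \(n,n-1,\ldots,1\), putting each into the
first batch that contains no index strongly similar to it. If \(d^+(v)\) is the
number of indices \(u>v\) strongly similar to~\(v\), this shows that
\(\tau_{SD}\leq1+\max_vd^+(v)\).

Given \(A_v=a\), the variable \(d^+(v)\) is a sum of independent indicators,
one for each \(u>v\), with means
\(\pi_u=p(u,v)\PP(A_u\in\mathcal N(a))\). If \(u\) is anomalous, then
\(\pi_u\leq p_{up}s_{up}\). If \(u\) is main, then \emph{so is \(v\)}, because
\(v<u\), and hence \(\pi_u\leq\zeta_{up}q_{up}\). Therefore
\[\EE\big[(1+\varepsilon)^{d^+(v)}\mid A_v=a\big]
=\prod_{u>v}(1+\varepsilon\pi_u)\leq e^{\varepsilon\Sigma_{up}}
=n^{-2}e^{\varepsilon\Sigma}.\]
Averaging over \(a\) and summing over \(v\) gives
\(\EE(1+\varepsilon)^{\tau_{SD}}\leq\frac{1+\varepsilon}{n}e^{\varepsilon\Sigma}\).
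Since \((1+\varepsilon)^{1+\varepsilon}\geq e^{\varepsilon}\), Markov's
inequality gives~\eqref{up}.
\end{proof}

For the lower bound we use Tur\'an's theorem in the following form: \emph{a
graph on \(k\) vertices with no stable set of size \(D+1\) has at least
\(\frac k2(\frac kD-1)\) edges}. This is trivial for \(D=1\). We recall the
usual proof of the general case (see~\cite{alon}). In a random ordering of a
graph with \(h\) edges, the vertices that precede all their neighbours form a
stable set. Taking its expected size and applying Cauchy--Schwarz gives
\(D\geq\sum_v(1+\deg v)^{-1}\geq k^2/(k+2h)\), as required.

\begin{proof}[Proof of Theorem~\ref{thm_one}\((b)\)]
We may assume \(D<\infty\); let \(a\) be as in the definition of~\(D\). If
\(n\zeta_{low}q_{low}\geq\Sigma_{low}/2\), let \(U\) be the set of main indices
and \(w:=q_{low}\). Otherwise let \(U\) be the set of anomalous indices and
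\(w:=s_{low}\). Put \(W:=\{v\in U:A_v\in\mathcal N(a)\}\). Its size is a sum of
independent indicators whose mean \(\mu\) satisfies
\(w\mu\geq(1-v_0/n)\Sigma_{low}/2\). Thus \(\mu\to\infty\), and as the variance
is at most~\(\mu\), Chebyshev's inequality gives
\(w\,\#W\geq\Sigma_{low}/4\) whp.

Condition on the data and set \(k:=\lceil2D\log n/w\rceil\). Dissimilar data
points have distinct values, so \(W\) does not index \(D+1\) pairwise
dissimilar points. By Tur\'an's theorem, each \(k\)-subset of \(W\) has at
least \(\frac k2(\frac kD-1)\) similar pairs. These are linked independently,
each with probability at least~\(w\). So the probability that some \(k\)-subset
of \(W\) is SD is at most
\[\frac{n^k}{k!}\exp\Big(-\frac{wk}{2}\Big(\frac kD-1\Big)\Big)
\leq\frac{e^{k/2}}{k!}=o(1),\]
since \(k\geq2\log n\). Hence whp every batch contains at most
\(k-1<2D\log n/w\) indices of~\(W\), and
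\[\tau_{SD}\geq\frac{w\,\#W}{2D\log n}\geq\frac{\Sigma_{low}}{8D\log n}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_one}\((c)\)]
The hypotheses give \(\Sigma=(1+o(1))n\zeta_{up}q_{up}\) in the first case and
\(\Sigma=(1+o(1))v_0p_{up}s_{up}\) in the second. Part~\((a)\) with
\(\varepsilon=1/2\) gives the upper bounds in~\eqref{sub} and~\eqref{sup}. The
lower bounds follow from~\eqref{low} by dropping one term of~\(\Sigma_{low}\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_one}]
Here \(\zeta_{low}=\zeta_{up}=r/L\) and \(p_{up}=b+(1-b)r/L=(1+o(1))b\). So
\(v_{crit}=(1+o(1))\frac{nrq}{bL}=o(n)\), and the first assertion
is~\eqref{sub}. In the second case \(v_0b\gg nrq/L\gg\log n\), so
\(\Sigma=(1+o(1))v_0b\) for each fixed~\(\varepsilon\), and~\eqref{up} gives
the upper bound. For the lower bound, the anomalies equal to \(a_{out}\) are
pairwise strongly similar and need separate batches. Their number is binomial
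with mean at least \(v_0b\to\infty\), so whp it exceeds
\((1-\varepsilon)v_0b\).
\end{proof}

\section{Proof of Theorem~\ref{thm_two}}\label{sec_pf_two}
Both parts use the same construction. For integers \(K,m\geq1\) let
\[\Omega:=\{1,\ldots,K\}\times\{0,1\}\times\{1,\ldots,m\},\]
and call the first two coordinates of an element its \emph{block} and its
\emph{side}. For \(x\neq y\), put \(\rho(x,y)=1/2\) if \(x,y\) lie on opposite
sides of the same block, and \(\rho(x,y)=1/4\) otherwise. Take \(\lambda=1/3\).
Then distinct elements on the same side are dissimilar. Each \(\mathcal N(a)\)
consists of \(a\) and the \(m\) elements on the opposite side of its block, so
\(D=m\).

Main points are uniform on~\(\Omega\). An anomaly is uniform on \(\Omega\) with
probability \(1/2\), and uniform on \(\{1\}\times\{0\}\times\{1,\ldots,m\}\)
otherwise. Main pairs are linked with probability \(q\leq1/2\) and all other
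pairs with probability \(1/2\). Then
\begin{equation}\label{par}
\zeta_{low}=\zeta_{up}=\zeta:=\frac{m+1}{2Km},\qquad p_{up}\geq\frac12,\qquad
p_{low}=\frac\zeta2\ \text{ if }K\geq2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_two}\((a)\)]
For \(n\geq16\) take \(K=\lceil n^{1/4}\rceil\), \(m=n^3\) and \(q=n^{-1/4}\).
No value has probability more than \(1/m\) under either distribution, so the
data points are all distinct with probability at least
\(1-\binom n2/m\geq1-1/n\). When they are, splitting them by side gives two
batches with no similar pair. Thus \(\tau_{SD}\leq2\) whp, for every~\(v_0\).

On the other hand, \eqref{par} gives
\[n\zeta_{low}q_{low}=\Theta(n^{1/2}),\quad
p_{low}s_{low}=\Theta(n^{-1/4}),\quad
v_{low}=\Theta(n^{1/4}),\quad v_{up}=\Theta(n^{3/4}).\]
For \(v_0=1\) the hypotheses of (B) and (C1) hold, and both claim a lower bound
of order \(n^{1/2}/\log n\). For \(v_0=\lceil n^{7/8}\rceil\) the hypotheses of
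(C2) hold, and it claims a lower bound of order \(n^{5/8}/\log n\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_two}\((b)\)]
Take \(K=1\), \(q=1/2\) and \(v_0=1\), so that \(\Sigma_{low}\geq n/4\). We use
the theorem of Bollob\'as~\cite{bollobas} that the random graph \(G(N,1/2)\)
has chromatic number \((1+o(1))N\log2/(2\log N)\) with probability tending
to~\(1\) as \(N\to\infty\).

By the law of large numbers, whp each of the \(2m\) values is taken by
\((1+o(1))n/(2m)\) data points. Given the data, the links among the \(N\)
indices with a given value form a copy of \(G(N,1/2)\). So whp, for every
value, these indices can be split into at most
\[t=(1+o(1))\frac{n\log2}{4m\log n}\]
SD batches. Different values on the same side are dissimilar, so the \(m\)
values of a side can share the same \(t\) batches. Since \(2\log2<2\), we
conclude that whp
\[\tau_{SD}\leq2t\leq(2\log2+o(1))\frac{\Sigma_{low}}{m\log n}
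\leq\frac{2\Sigma_{low}}{D\log n}.\qedhere\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{alon} N. Alon and J. Spencer. (2008).
\newblock \emph{The Probabilistic Method}, third edition. Wiley.

\bibitem{brs} H. Bennett, D. Reichman and I. Shinkar. (2016).
\newblock On Percolation and NP-Hardness.
\newblock \emph{43rd International Colloquium on Automata, Languages, and
Programming (ICALP 2016)}.

\bibitem{bollobas} B. Bollob\'as. (1988).
\newblock The Chromatic Number of Random Graphs.
\newblock \emph{Combinatorica}, \textbf{8}, 49--55.

\bibitem{chernoff} H. Chernoff. (1952).
\newblock A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on
the Sum of Observations.
\newblock \emph{Annals of Mathematical Statistics}, \textbf{23}, 493--507.

\bibitem{g1} G. Ganesan. (2025).
\newblock Dissimilar Batch Decompositions of Random Datasets.
\newblock arXiv:2504.06991.

\bibitem{g2} G. Ganesan. (2025).
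\newblock Reduced Similarity Decompositions and Subsets of Random Categorical
Datasets.
\newblock \emph{Sankhya A}, accepted.

\bibitem{g3} G. Ganesan. (2026).
\newblock Criticality in Dissimilar Decomposition and Undersampling of Random
Datasets with Anomalies.
\newblock arXiv:2609.13201.

\bibitem{g4} G. Ganesan. (2026).
\newblock Ensemble Bounds for Pairwise Dissimilar Decomposition of
Deterministic Datasets.
\newblock arXiv:2611.18625.

\bibitem{shinkar} I. Shinkar. (2016).
\newblock On Coloring Random Subgraphs of a Fixed Graph.
\newblock arXiv:1612.04319.

\bibitem{wp} D. J. A. Welsh and M. B. Powell. (1967).
\newblock An Upper Bound for the Chromatic Number of a Graph and its
Application to Timetabling Problems.
\newblock \emph{The Computer Journal}, \textbf{10}, 85--86.
\end{thebibliography}
\end{document}
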